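# Vanishing Moments of Multiresolution Matrix Factorizations

Claude

*Autonomous unpublished manuscript*

## Abstract

A Multiresolution Matrix Factorization (MMF) of order $k$ builds each wavelet by rotating $k$ vectors, which suggests that its wavelets can be made orthogonal to at most $k-1$ prescribed functions. We show that the true threshold is $\binom k2$. For every $r$ we determine how many wavelets must fail to have $r$ vanishing moments: exactly $\lceil r/(k-1)\rceil-1$ up to the threshold, and a fraction $1-\binom k2/r$ beyond it. Below the threshold the wavelets can also be localized on any cluster tree, while at the threshold they cannot. As a consequence, an MMF of order $k$ matches the best rank $\binom k2$ approximation of any symmetric $n\times n$ matrix $A$, up to $\frac{k+1}{n}\|A\|^2_{\rm Frob}$ in squared error. The construction is a game of Bulgarian solitaire played with basis vectors.

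## 1. Introduction

Most methods for compressing a large symmetric matrix $A\in\mathbb R^{n\times n}$ approximate it by a matrix of low rank,
$$A\approx XCX^\top,\qquad X\in\mathbb R^{n\times r}. \tag{1}$$
Kondor, Teneva & Garg (2014) proposed a competing model, the Multiresolution Matrix Factorization
$$A\approx U_1^\top\cdots U_L^\top\,H\,U_L\cdots U_1. \tag{2}$$
In their Jacobi MMF of order $k$, each $U_\ell$ rotates $k$ coordinates, one of which is then retired as a wavelet, and $H$ is diagonal outside a small core. Their experiments show that (2) can be much more accurate than (1). In this paper we ask what the exchange rate between the two models is: *how much rank can an MMF of order $k$ absorb?*

To absorb (1), the wavelets should be orthogonal to the columns of $X$. In the language of wavelet theory, they should have $r$ vanishing moments. This is easy to arrange when $r\le k-1$, because any $k$ rows of $X$ are then dependent and can be rotated to produce a zero row. For $r\ge k$, any $k$ rows of a generic $X$ are independent, so $k-1$ appears to be the limit.

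However, a rotation does more than select a wavelet. It also selects a basis for the $k-1$ dimensions that survive. Take $k=r=3$, so that the rows of $X$ are vectors in $\mathbb R^3$. The two rows that survive a rotation span a plane, which meets the plane of any two other rows in a line. The survivors can be mixed at no cost so that one of them lies on this line. Three rows are then dependent, so the next rotation produces a zero row, and again leaves two survivors.

We show that this freedom can be used without any waste. Let $T=\binom k2$ be the number of angles in a $k$-point rotation.

1. For $r\le T$, all but $\lceil r/(k-1)\rceil-1$ wavelets can have $r$ vanishing moments. For $r>T$, a fraction $T/r$ of them can. Both statements are optimal.
2. For $r<T$, the wavelets can also be localized and computed in logarithmic depth. For $r=T$ and $k\ge3$, neither is possible with a bounded number of exceptions.
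3. An MMF of order $k$ approximates every symmetric matrix essentially as well as PCA of rank $T$, with about the same number of real parameters. An MMF that ignores the choice of surviving basis can miss almost the entire matrix.

We define vanishing moments for MMFs (Section 3), give the basic algorithm (Section 4), determine the thresholds (Section 5), and compare MMF with low rank methods (Section 6). All proofs are collected in the supplement.

### 1.1. Related work

Later work on MMF has produced parallel (Kondor et al., 2015), incremental (Ithapu et al., 2017) and learning-based (Hy & Kondor, 2021) algorithms. The comparisons with low rank approximation that we know of in this literature are empirical.

Orthonormal bases with vanishing moments on irregular point sets were constructed by Alpert et al. (1993) and Tausch & White (2003), and developed into samplets by Harbrecht & Multerer (2021). On a binary tree these constructions transform up to $2r$ vectors at a time, as does the tree-based QR factorization of Demmel et al. (2008). Extracting their wavelets one by one gives MMFs of order $r+1$. Our results lower the order to about $\sqrt{2r}$ and show that it cannot be lowered further.

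The closest result we know comes from linear optics. Arends et al. (2023) use the fact that a $k\times k$ block can create $\binom k2$ zeros to factor any $n\times n$ unitary into at most $\frac{n(n-1)}{k(k-1)}+n-1$ such blocks and a diagonal matrix. Their blocks are not required to retire a coordinate each, which is the defining constraint of a Jacobi MMF.

The staircase that we use is the well-known fixed point of Bulgarian solitaire (Brandt, 1982). Our lower bounds rest on standard dimension and covering arguments. Frerix & Bruna (2019) apply an argument of the latter kind to products of Givens rotations.

## 2. Notation

We write $[n]=\{1,\dots,n\}$ and denote the standard basis by $e_1,\dots,e_n$. Throughout, $k\ge2$, $1\le r\le n$, and $T=k(k-1)/2$. The norm $\|\cdot\|$ is the Euclidean or operator norm. A statement holds for *generic* $X\in\mathbb R^{n\times r}$ if it holds outside a set of measure zero.

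## 3. Vanishing Moments

### 3.1. Jacobi transforms

It is convenient to describe the rotations in (2) by their effect on the rows of $U_\ell\cdots U_1$.

**Definition 1** A **Jacobi transform of order $k$** starts from the *active vectors* $e_1,\dots,e_n$. At each level $\ell=1,\dots,L$, it replaces at most $k$ active vectors, the *inputs*, by an orthonormal basis of their span, the *outputs*. One output, the *wavelet* $\psi_\ell$, is retired, and the others become active. The **core size** is $n-L$. The **depth** is the length of the longest increasing sequence of levels in which consecutive rotations share a coordinate.

A rotation with fewer than $k$ inputs is a $k$-point rotation with an identity block. The sign of the wavelet can always be chosen to make the determinant one. Thus Definition 1 describes the Jacobi MMFs of Kondor et al. (2014, Section 4.1).

The matrices of the form (2) are exactly the symmetric matrices that have every $\psi_\ell$ as an eigenvector. We call them **fully factorizable** by the transform. The one closest to $A$ in Frobenius norm is the MMF approximation $\tilde A$.

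### 3.2. Exact and defective wavelets

A classical wavelet has $r$ vanishing moments if it is orthogonal to all polynomials of degree less than $r$ (Daubechies, 1992). On a finite set, any $r$ functions can take the place of the polynomials.

**Definition 2** Given $X\in\mathbb R^{n\times r}$, a vector $\psi$ is **exact** if $X^\top\psi=0$, and **defective** otherwise. We let $b(n,k,r)$ be the least $b$ such that every $X\in\mathbb R^{n\times r}$ has a Jacobi transform of order $k$ and core size $r$ with at most $b$ defective wavelets.

**Definition 3** A **cluster tree** is a binary tree of subsets of $[n]$ whose root is $[n]$, whose leaves are singletons, and in which each internal cluster is the disjoint union of its two children. A transform is **$M$-localized** on the tree if each wavelet can be assigned to a cluster containing its support, with at most $M$ wavelets per cluster.

These two properties are what make wavelet expansions sparse. If an exact wavelet $\psi$ is supported in a cluster $C$, then $|\langle f,\psi\rangle|\le\min_a\|(f-Xa)|_C\|$ for every $f\in\mathbb R^n$.

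## 4. Computing MMFs with Vanishing Moments

### 4.1. Piles

The error that a greedy MMF algorithm incurs at level $\ell$ depends on $\psi_\ell$, but not on the basis chosen for the other outputs. Our algorithm postpones this choice until later levels need it.

**Definition 4** A **pile** is either a single active vector, or a set of active outputs of one rotation that have not since been used as inputs.

A subset of a pile is again a pile, so piles may be cut.

**Proposition 1** *Let $P_1,\dots,P_j$ be disjoint nonempty piles, with $j\le k$, and let $\psi$ be a unit vector in their span. The earlier rotations can be revised, without changing any wavelet or any active vector outside these piles, so that $\psi$ can be retired by a rotation taking one input from each pile. If $\sum_i|P_i|>r$, then $\psi$ can be chosen exact.*

We call this operation a **move**. It removes one vector from each of the $j$ piles and creates a new pile of size $j-1$. Apart from the retired vector, this is the rule of Bulgarian solitaire.

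### 4.2. The staircase

Take piles of sizes $1,2,\dots,k-1$ and one further active vector. These $k$ piles hold $T+1$ vectors, so for $r\le T$ they admit a move with an exact wavelet. After the move, the sizes are again $1,2,\dots,k-1$. Algorithm 1 repeats this step, allowing the piles to be smaller.

**Algorithm 1** SOLITAIRE

```
Input: X, disjoint piles P_1,...,P_{k-1}, a set F of other active vectors
while (F is nonempty or |P_1|+...+|P_{k-1}| > r) {
  let P_0 consist of one vector removed from F (empty if F is empty)
  find a unit vector ψ in span(P_0,...,P_{k-1}) with XᵀΨ = 0, where Ψ = ψ
  make the move that retires ψ, taking v_i from each nonempty P_i
  let Q be the new pile
  set (P_1,...,P_{k-1}) ← (P_2 \ {v_2}, ..., P_{k-1} \ {v_{k-1}}, Q)
}
Output: the rotations, with all revisions applied
```

**Proposition 2** *If $|P_i|\le i$ for all $i$ and $\sum_i|P_i|\ge r$, then Algorithm 1 produces only exact wavelets, and reduces the piles and $F$ to $r$ active vectors.*

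The initial piles can be obtained by giving up a few coordinates.

**Proposition 3** *Let $r\le T$ and $n\ge r+2k$, and put $s=\lceil r/(k-1)\rceil$. Then $s\le(k+1)/2$. For every $X\in\mathbb R^{n\times r}$ and every $J\subset[n]$ of size $s$, there is a Jacobi transform of order $k$ and core size $r$ whose first $s$ wavelets are $\{e_j\}_{j\in J}$ and whose other wavelets are all exact.*

### 4.3. Computational details

Algorithm 1 needs only the vectors $X^\top v$ for $v$ in the current piles, and these form a matrix of size at most $T\times(T+1)$. Each level therefore takes $O(k^6)$ operations, and the total time is linear in $n$. A rotation created by the algorithm is final after $k-1$ further levels.

## 5. Theoretical analysis

Our first theorem determines the number of defective wavelets on both sides of the threshold.

**Theorem 1** *For $n\ge r+2k$,*
$$b(n,k,r)=\begin{cases}\lceil r/(k-1)\rceil-1&\text{if } r\le T,\\[2pt] (1-T/r)\,n+O_{k,r}(1)&\text{if } r>T.\end{cases}$$
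*In both cases the lower bound holds for generic $X$.*

Algorithm 1 sweeps through the coordinates, so it is sequential and its wavelets have long supports. Giving up a single moment removes both drawbacks.

**Theorem 2** *Let $k\ge3$, $r<T$ and $n\ge r+2k$. For every $X\in\mathbb R^{n\times r}$ and every cluster tree of height $D$, there is a Jacobi transform of order $k$ and core size $r$ that has at most $k-2$ defective wavelets, is $8k^4$-localized on the tree, and has depth at most $24k^4D$.*

For example, cubic polynomials in three variables span a space of dimension $20<\binom72$. Localized wavelets that annihilate them therefore exist at order $7$ on any sufficiently large point cloud, with at most five exceptions. Extracting wavelets one at a time in the usual way takes order $21$.

The extra moment really must be given up.

**Theorem 3** *Let $k\ge3$ and $r=T$, and let $X$ be generic. Consider any Jacobi transform of order $k$ with $L\geq1$ levels and $b$ defective wavelets. Then*

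*(a) its depth is at least $L/(3b)$;*

*(b) at most $(kT+1)\,b$ of its exact wavelets have pairwise disjoint supports.*

An $M$-localized transform with bounded core size on a balanced tree has $\Omega(n/M)$ wavelets with disjoint supports. So at $r=T$, localization with constant $M$ forces a constant fraction of the wavelets to be defective.

## 6. Comparison to Other Factorization Methods

### 6.1. Low rank approximation

**Theorem 4** *Let $n\ge r+2k$, and consider Jacobi transforms of order $k$ and core size $r$.*

*(a) If $r\le T$, every symmetric matrix of rank at most $r$ becomes fully factorizable when any $\lceil r/(k-1)\rceil$ of its rows and the corresponding columns are set to zero.*

*(b) If $r\le T$, then for all symmetric $A$ and $B$ with $\operatorname{rank}B\le r$, there is an MMF approximation with*
$$\|A-\tilde A\|_{\rm Frob}^2\;\le\;\|A-B\|_{\rm Frob}^2+\frac{k+1}{n}\,\|A\|_{\rm Frob}^2. \tag{3}$$

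*(c) If $r>T$ and $X$ is generic, at least $(1-T/r)(n-r)-r$ rows and columns of $XX^\top$ must be set to zero to make it fully factorizable.*

In (3), $B$ may be the PCA approximation of $A$ or any Nyström approximation. A matrix of rank $T$ takes about $nT$ real parameters, and so does an MMF of order $k$. At equal parameter count, then, the MMF model contains the low rank model up to the last term of (3).

### 6.2. Greedy factorizations

The next result limits what can be achieved approximately, in terms of the number of parameters that each rotation actually uses. Say that a set of orthogonal $k\times k$ matrices has **at most $p$ parameters** if, for every $\eta\in(0,1]$, it has an $\eta$-net in operator norm of size at most $(8/\eta)^p$. The group $\mathrm{SO}(k)$ has at most $T$ parameters, and the set of Householder reflections has at most $k$.

**Theorem 5** *Fix sets $\mathcal O_1,\mathcal O_2,\dots$ with at most $p$ parameters each, and let $A$ be the projection onto a uniformly random $r$-dimensional subspace of $\mathbb R^n$. Let $\mathcal E$ be the infimum of $\|A-\tilde A\|^2_{\rm Frob}/\|A\|^2_{\rm Frob}$ over all transforms of core size $r$ whose $\ell$-th level applies a member of $\mathcal O_\ell$ to some $k$ active vectors and retires the last output.*

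*(a) If $4(p+k)\le r\le n/6$, then $\mathcal E\ge c\,n^{-8(p+k)/r}$ with probability at least $1-2e^{-n/2}$, where $c>0$ is an absolute constant.*

*(b) If $r/n\to0$ and $(p+k)(\log n)/r\to0$, then $\mathcal E\to1$ in probability.*

With $p=T$, part (a) shows that a bound like (3), with an $O(1/n)$ additive term, cannot hold once $r\ge8k(k+1)$.

Part (b) applies to any algorithm that selects a wavelet and completes it to a rotation by a Householder reflection. This includes the GREEDYJACOBI algorithm of Kondor et al. (2014) with that completion. For $r=T$ and $n=k^3$, all such algorithms have relative squared error tending to one, however they select their wavelets. On the same matrices, (3) gives an error of $O(k^{-2})$. The theorem does not cover completions that depend on $A$ in other ways, such as those based on local eigenvectors.

## 7. Conclusions

Each of the $\binom k2$ angles in a rotation can be converted into one vanishing moment, even though every rotation must retire a coordinate. Most of this capacity lies in the choice of the surviving basis, which the greedy objective does not see.

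Several questions remain. We have not optimized the constant $8k^4$ in Theorem 2, and the approximate threshold in Theorem 5(a) is determined only up to a constant factor. We have not treated MMFs built from compound rotations. It also remains to be tested whether deferring the choice of basis improves MMF algorithms on real data.

## References

Alpert, B., Beylkin, G., Coifman, R., and Rokhlin, V. Wavelet-like bases for the fast solution of second-kind integral equations. *SIAM J. Sci. Comput.*, 14(1):159–184, 1993.

Arends, C., Wolf, L., Meinecke, J., Barkhofen, S., Weich, T., and Bartley, T. J. Decomposing large unitaries into multimode devices of arbitrary size. arXiv:2309.12440, 2023.

Bochnak, J., Coste, M., and Roy, M.-F. *Real Algebraic Geometry*. Springer, 1998.

Brandt, J. Cycles of partitions. *Proc. Amer. Math. Soc.*, 85:483–486, 1982.

Daubechies, I. *Ten Lectures on Wavelets*. SIAM, 1992.

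Davidson, K. R. and Szarek, S. J. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1, 2001.

Demmel, J., Grigori, L., Hoemmen, M., and Langou, J. Communication-optimal parallel and sequential QR and LU factorizations. arXiv:0808.2664, 2008.

Frerix, T. and Bruna, J. Approximating orthogonal matrices with effective Givens factorization. In *ICML*, 2019.

Harbrecht, H. and Multerer, M. Samplets: a new paradigm for data compression. arXiv:2107.03337, 2021.

Hy, T. S. and Kondor, R. Learning multiresolution matrix factorization and its wavelet networks on graphs. arXiv:2111.01940, 2021.

Ithapu, V. K., Kondor, R., Johnson, S. C., and Singh, V. The incremental multiresolution matrix factorization algorithm. In *CVPR*, 2017.

Kondor, R., Teneva, N., and Garg, V. Multiresolution matrix factorization. In *ICML*, 2014.

Kondor, R., Teneva, N., and Mudrakarta, P. K. Parallel MMF: a multiresolution approach to matrix computation. arXiv:1507.04396, 2015.

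Tausch, J. and White, J. Multiscale bases for the sparse representation of boundary integral operators on complex geometry. *SIAM J. Sci. Comput.*, 24(5):1610–1629, 2003.

## 8. Supplement

Throughout the supplement, $h=k-1$. An *$i$-pile* is a pile of size $i$, and a move is *exact* if its wavelet is.

**Proof of Proposition 1.** Suppose a pile consists of outputs of $U_\ell$, and let $R$ be an orthogonal matrix acting only on the coordinates that hold the pile. No later rotation touches these coordinates, so $R$ commutes with all later rotations. Moreover, $RU_\ell$ acts on the same coordinates as $U_\ell$. Replacing $U_\ell$ by $RU_\ell$ therefore turns the pile into any desired orthonormal basis of its span and changes nothing else.

Do this in each $P_i$ so that the projection of $\psi$ onto $\operatorname{span}P_i$ is a multiple of one member $v_i$. Then $\psi\in\operatorname{span}(v_1,\dots,v_j)$, and a rotation of these vectors can retire it. Finally, any subspace of dimension greater than $r$ meets $\ker X^\top$ nontrivially. ∎

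**Proof of Proposition 2.** Each iteration uses at most $k$ piles, of total size greater than $r$, so an exact move exists. The move exhausts $P_0$ and $P_1$, and $|Q|\le k-1$, so the bounds $|P_i|\le i$ persist. The total $\sum_{i\ge1}|P_i|$ is unchanged while $F$ is nonempty, and afterwards drops by one per iteration until it equals $r$. ∎

**Proof of Proposition 3.** Put $b=s-1$. Since $r\le T=h(h+1)/2$,
$$bh<r\le(b+1)h\qquad\text{and}\qquad 2b\le h. \tag{4}$$
In particular $s\le(k+1)/2$ and $sk\le n$.

For each $j\in J$, apply the identity rotation to $e_j$ and $h$ unused basis vectors with indices outside $J$, and retire $e_j$. This creates $b+1$ piles of size $h$. Cut them into parts of sizes $(h,0),(h-1,1),\dots,(h-b,b)$.

If $2b<h$, the parts have distinct sizes and total size $(b+1)h\ge r$. If $2b=h$, every size $1,\dots,h$ occurs, and one part of each size gives total size $T\ge r$. In both cases, index the piles by their sizes, put all other active vectors in $F$, and apply Proposition 2. ∎

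The lower bounds use two facts about semialgebraic sets (Bochnak et al., 1998). A projection does not increase dimension. The dimension of a set is at most the dimension of its projection plus the largest dimension of a fiber.

**Lemma 1** *Let $\mathcal F$ be a semialgebraic family of Jacobi transforms that rotate and retire the same coordinates, and let $E$ be a set of levels. The matrices $X$ for which some member of $\mathcal F$ has exact wavelets at all levels in $E$ form a semialgebraic set of dimension at most $nr+\dim\mathcal F-r|E|$. In particular, this set has measure zero if $\dim\mathcal F<r|E|$.*

**Proof.** For a given transform, each column of $X$ must lie in a subspace of dimension $n-|E|$. The pairs consisting of a transform and such an $X$ therefore form a set of dimension at most $\dim\mathcal F+r(n-|E|)$. Project this set onto $X$. ∎

For fixed $n,k,r$, we will apply the lemma to only finitely many pairs $(\mathcal F,E)$, so a generic $X$ avoids all the resulting null sets. Also, any $r$ rows of a generic $X$ are independent, so every nonzero exact vector has at least $r+1$ nonzero entries.

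**Proof of Theorem 1.**

*Lower bounds.* Expand $\psi_\ell$ backwards through rotations $\ell,\ell-1,\dots,1$. Each rotation increases the number of terms by at most $h$, so $\psi_\ell$ has at most $1+\ell h$ nonzero entries. For generic $X$ it is therefore defective whenever $\ell<r/h$. This gives the bound for $r\le T$.

Each rotation has at most $T$ degrees of freedom. If $b$ of the $L=n-r$ wavelets are defective, Lemma 1 gives $r(L-b)\le LT$. Hence $b\ge(1-T/r)(n-r)$.

*Upper bound for $r\le T$.* Let $b=\lceil r/h\rceil-1$, so that (4) holds. If $b=0$, then any $r+1\le k$ active vectors admit an exact move, and we are done. Suppose $b\ge1$, and hence $h\ge2$.

Take $b$ disjoint groups of $k$ coordinates and $k-b$ further coordinates. There are $(b+1)h+1>r$ coordinates in all, so they support an exact unit vector $\psi$. In each group, retire a unit vector orthogonal to $\psi$. These $b$ wavelets are the only ones that may be defective. They leave $b$ piles of size $h$. A move on these piles and the $k-b$ single vectors now retires $\psi$, leaving one $h$-pile and $b$ piles of size $h-1$.

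Next take these $b+1$ piles and $h-b$ unused basis vectors, which exist because $n\ge r+2k$. Their total size is
$$N=(b+1)h+h-2b.$$
We have $N>r$: this follows from (4) if $2b<h$, and from $N=h(h+2)/2>T$ if $2b=h$. Make an exact move. It leaves piles of sizes $h$ and $h-1$, and $b$ piles of size $h-2$. Cut the latter into parts of sizes
$$(h-2,0),\ (h-3,1),\ \dots,\ (h-1-b,\ b-1).$$
If $2b<h$, all sizes are distinct and their total is $N-1\ge r$. If $2b=h$, every size $1,\dots,h$ occurs. In both cases Proposition 2 completes the transform.

*Upper bound for $r>T$.* We generalize a move to a *round* of $g$ rotations. A round uses $gh+1$ piles, each of size at most $h$, with total size $r+1$. Choose an exact unit vector $\psi$ in their span, and revise the piles so that $\psi$ is a combination of one vector from each. Rotate $k$ of these vectors so that the projection of $\psi$ onto their span is a multiple of one output. The other $h$ outputs form a new pile, and $\psi$ is now a combination of $h$ fewer vectors. Repeat this step. The $g$-th rotation outputs $\psi$ and retires it.

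Each of the first $g-1$ rotations still owes a wavelet. When its pile has shrunk to one vector, we withdraw that vector from use and declare it to be the wavelet of that rotation. This is legitimate because it is an output that no later rotation uses. The $1$-piles used in rounds are always *free* vectors, meaning unused basis vectors or leftovers of rotations that owe nothing.

Describe a round by its *profile* $c(1),\dots,c(h)$, where $c(x)$ is the number of its piles of size at least $x$, and put $c(k)=0$. The profiles are exactly the nonincreasing sequences of nonnegative integers with $c(1)=gh+1$ and sum $r+1$. For $2\le x\le h$, a round changes the number of available piles of size at least $x$ by $g-c(x)+c(x+1)$. We will find a finite list of profiles whose averages satisfy
$$\bar g=r/T,\qquad \bar c(x)=\bar g\,(k-x)\quad(2\le x\le h). \tag{5}$$
Playing this list leaves the number of piles of each size $2,\dots,h$ unchanged.

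Such a list proves the bound. First use $O_{k,r}(1)$ levels to create enough piles for one pass through the list. Repeat the list for as long as there are enough free vectors for a pass with $r$ to spare. At that point $O_{k,r}(1)$ active vectors remain. Retire one vector from the pile of each rotation that still owes a wavelet, and use identity rotations to reach core size $r$. Apart from $O_{k,r}(1)$ levels, a fraction $1/\bar g=T/r$ of the wavelets are exact.

It remains to construct the list. Write $r=(q+\theta)T$ with $q\ge1$ an integer and $0\le\theta<1$. Adding $(q-1)(k-x)$ to each $c(x)$ raises $g$ by $q-1$ and the sum by $(q-1)T$, so we may assume $q=1$. If $\theta=0$, use the single profile $(k,k-2,k-3,\dots,1)$.

Otherwise $k\ge3$, and $\beta=1-\theta$ satisfies $1\le\beta T\le T-1$. For $t\in[0,1]$, define real sequences $u$ and $v$ by $u(1)=k$, $v(1)=2k-1$, and, for $2\le x\le h$,
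$$u(x)=\min\Big\{k,\ (1-t)(k-x)+t\,\frac{k-x+\theta}{\beta}\Big\},\qquad \beta u(x)+\theta v(x)=(1+\theta)(k-x).$$
Then $\beta\sum u+\theta\sum v=r+1$.

We claim that $\sum u=r+1$ for some $t$. At $t=0$ we have $\sum u=T+1\le r+1$. At $t=1$,
$$\sum u=2T-\sum_{z=2}^{k-1}\max\{0,\ k+1-z/\beta\}.$$
If $j$ terms of the last sum are positive, then the inequality $\sum u\ge r+1$ reads
$$\beta T+\frac{j(j+3)}{2\beta}\ \ge\ j(k+1)+1. \tag{6}$$
For $j=0$, this is $\beta T\ge1$. For $j=k-2$, it is equivalent to $(1-\beta)(T-1-\beta T)\ge0$. For $1\le j\le k-3$, the left side is at least $\sqrt{k(k-1)j(j+3)}$, and
$$k(k-1)j(j+3)-\big(j(k+1)+1\big)^2=(3k+1)\,j\,(k-2-j)-1\ge0.$$
So (6) holds. By continuity we can fix $t$ with $\sum u=r+1$, and then $\sum v=r+1$ as well.

A real vector with integer sum is a convex combination of integer vectors with the same sum, each obtained by rounding the noninteger entries up or down. We check that all such roundings of $u$ and $v$ are profiles.

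* We have $0\le u\le k$, and for each $x<h$ either $u(x)=k$ or $u(x)-u(x+1)\ge1$. Every rounding of $u$ is therefore a profile with $g=1$.
* For $2\le x<h$ we have $u(x)-u(x+1)\le1/\beta$, so $v(x)-v(x+1)\ge1$. Also, $u(2)\ge k-2$ gives $v(2)\le2k-4$, and $\beta u(h)\le1+\theta$ gives $v(h)\ge0$. Every rounding of $v$ is therefore a profile with $g=2$.

Hence $\beta u+\theta v$ is a convex combination of profiles, and it satisfies (5). Since it is a rational point, the weights can be chosen rational. Clearing denominators gives the list. ∎

For Theorem 2, we use the spare moment to produce exact vectors that are not retired at once. They can be retired later to start the game in another cluster. Call a set of $k-2$ active vectors a *packet*.

**Lemma 2** *Let $k\ge4$ and $r<T$. Let $\Phi$ be a set of at least $4k^4$ active vectors, and let $Z$ be a packet disjoint from $\Phi$. There is a sequence of at most $|\Phi|$ levels, acting only on the coordinates that hold $\Phi\cup Z$, whose wavelets are the members of $Z$ and exact vectors in $\operatorname{span}\Phi$. It leaves $r$ vectors and two packets of exact vectors active, all in $\operatorname{span}\Phi$.*

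**Proof.** Put $s=k-2$. Reserve $r+2s$ vectors of $\Phi$, and call the others fresh. For each $i=2,\dots,k-1$, apply the identity rotation to $i$ fresh vectors and a member of $Z$, and retire the latter. This creates a family $\Lambda$ of piles with sizes $2,\dots,k-1$ and total size $T-1$.

Since $r<T$, a move on piles of total size $T$ can be made exact. We use three operations built from such moves.

*(A) Saving a 2-pile.* Set the $2$-pile of $\Lambda$ aside, and move on the other $k-3$ piles and three fresh vectors. This restores $\Lambda$ and leaves a spare $2$-pile.

*(B) Repair.* Suppose that $\Lambda$ is intact except that the pile which should have size $i\ge3$ has size $i-2$. Move on these $k-2$ piles, a spare $2$-pile and a fresh vector. The same situation then holds with $i-1$ in place of $i$. After $i-2$ such moves only the $2$-pile is missing, and we replace it by a spare one. The repair uses $i-1$ spare $2$-piles and $i-2$ fresh vectors.

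*(C) A short move.* Given a spare $3$-pile, move on it and on the piles of sizes $3,\dots,k-1$ in $\Lambda$. This move has only $k-2$ inputs, so the same rotation can also apply any Givens rotation to two reserved vectors. The new pile has size $k-3$ instead of $k-1$, which we repair by (B).

To obtain a spare $3$-pile, set aside the $3$-pile of $\Lambda$, put a fresh vector in its place, and repair by (B). The two repairs together need $2+(k-2)=k$ spare $2$-piles, which (A) supplies. Thus we can perform one Givens rotation on the reserved vectors and return to $\Lambda$, using fewer than $4k$ fresh vectors and producing only exact wavelets.

Any $r+1$ orthonormal vectors span an exact unit vector, and $r$ Givens rotations make it one of the vectors. So $2sr$ Givens rotations turn $2s$ of the reserved vectors into exact ones. These form the two packets. The number of vectors of $\Phi$ used so far is at most
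$$(T-1)+(r+2s)+8ksr\le4k^4.$$
Finally, apply Proposition 2 to $\Lambda$, with $F$ consisting of the other active vectors in $\operatorname{span}\Phi$ outside the two packets. The total number of levels is $|\Phi|-r-s$. ∎

**Proof of Theorem 2.** If $k=3$, then $r<k$, so any $r+1$ active vectors admit an exact move. Go up the tree, reducing each cluster to at most $r$ active vectors. This takes at most $r$ levels per cluster, which proves the claim.

Let $k\ge4$ and $m=4k^4$. Set aside $k-2$ standard basis vectors as the first packet, and assign them to their leaves. These are the only wavelets that may be defective. Every other leaf passes its basis vector to its parent.

A cluster that receives fewer than $m$ vectors passes them on. A cluster that receives at least $m$ is called *working*. It applies Lemma 2 with any available packet, passes $r$ vectors to its parent, and releases two new packets. It receives fewer than $2m$ vectors, all supported in the cluster. We assign to it the exact wavelets and packet vectors that it creates, which number fewer than $2m$.

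If the root ends with more than $r$ vectors, use one packet to form piles with $|P_i|\le i$ and total size $r$, and apply Proposition 2. Retire all unused packet vectors by identity rotations with a single input. The resulting transform has core size $r$ and is $2m$-localized.

To bound the depth, we process clusters in parallel stages, each of depth at most $2m$. Suppose $N$ working clusters have no working descendant. Each consumes one packet and releases two, so all of them can be processed in $\lceil\log_2(N+1)\rceil\le D$ stages. After that, more than $N$ packets are always available. There are at most $N$ working clusters of any given height, so the rest take at most $D$ stages. One more stage finishes the root. The depth is at most $2m(2D+1)\le24k^4D$. ∎

**Proof of Theorem 3.** Since $r=T\ge k$, every wavelet with at most $k$ nonzero entries is defective. In particular $b\ge1$.

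(a) Partially order the levels by the sequences in Definition 1. Grouping the levels by the length of the longest chain ending at them gives an antichain $W$ with $|W|\ge L/\text{depth}$. Keep only the $L'$ levels that belong to $W$ or precede a member of $W$. Their wavelets are unchanged.

No remaining rotation uses an output of a level in $W$. We may therefore replace each rotation in $W$ by a Householder reflection with the same wavelet up to sign. Such a reflection has at most $k-1$ degrees of freedom, so Lemma 1 gives
$$T(L'-b)\le TL'-|W|\,(T-k+1).$$
Thus $|W|\le bk/(k-2)\le3b$.

(b) Suppose $N$ exact wavelets have disjoint supports. Discard those supports that contain the support of a defective wavelet. At least $N-b$ remain.

For each remaining support $C$, consider the first rotation with an output supported in $C$. Some input of this rotation is not supported in $C$. Otherwise, by minimality, all its inputs would be standard basis vectors supported in $C$. Its wavelet would then be defective and supported in $C$, which we have excluded.

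Given the earlier rotations, this condition confines one row of the rotation to a proper subspace. The rotation therefore has at most $T-1$ degrees of freedom. A rotation has at most $k$ outputs, so it arises in this way from at most $k$ of the disjoint sets $C$.

The transform thus belongs to a semialgebraic family of dimension at most $LT-(N-b)/k$. There are finitely many such families, indexed by the coordinates rotated and retired, the sets $C$, and their levels. Lemma 1 gives $T(L-b)\le LT-(N-b)/k$, that is, $N\le(kT+1)b$. ∎

**Proof of Theorem 4.** (a) Let $B'$ be the matrix with the rows and columns in $J$ set to zero. Choose $X\in\mathbb R^{n\times r}$ whose columns span the column space of $B'$. Then $e_j$ is exact for every $j\in J$, so all wavelets of the transform in Proposition 3 lie in the kernel of $B'$.

(b) Let $J$ index the $s=\lceil r/(k-1)\rceil$ rows of $A$ of smallest norm, and apply (a) to $B$. The matrix $A-B'$ agrees with $A$ in the rows and columns in $J$, and with $A-B$ elsewhere. Hence
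$$\|A-\tilde A\|^2_{\rm Frob}\le\|A-B'\|^2_{\rm Frob}\le\|A-B\|^2_{\rm Frob}+\frac{2s}n\|A\|^2_{\rm Frob},$$
and $2s\le k+1$.

(c) Let $X'$ be $X$ with the rows in $J$ set to zero, and let $L=n-r$. If $X'X'^\top$ is fully factorizable, at most $r$ wavelets have nonzero eigenvalues. So at least $L-r$ wavelets are exact for $X'$. By Lemma 1, such $X'$ form a set of dimension at most $nr+LT-r(L-r)$. Restoring the rows in $J$ adds at most $r|J|$ dimensions. For generic $X$ the total must be at least $nr$, which gives $|J|\ge(1-T/r)L-r$. ∎

**Proof of Theorem 5.** We first justify the two parameter counts stated before the theorem. A ball of radius $R$ in a $d$-dimensional normed space, or any subset of it, has an $\eta$-net of size at most $(1+2R/\eta)^d$. The exponential map is $1$-Lipschitz from the skew-symmetric matrices of norm at most $\pi$ onto $\mathrm{SO}(k)$. The map $u\mapsto I-2uu^\top$ is $2$-Lipschitz on the unit sphere. The two counts follow.

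Realize $A$ as the projection onto the column space of an $n\times r$ matrix $X$ with independent standard Gaussian entries. We use the standard bounds
$$\Pr\big(\|X\|>\sqrt n+\sqrt r+t\big)\le e^{-t^2/2},\qquad \Pr\big(\chi^2_N\le\tau N\big)\le(\tau e^{1-\tau})^{N/2}\quad(0<\tau<1).$$
The first is in Davidson & Szarek (2001), and the second is the Chernoff bound.

Fix $\epsilon,\tau,\eta\in(0,1)$, and put $m=n-r-\lfloor r/\epsilon\rfloor$. For an admissible transform, let $a_\ell=\|A\psi_\ell\|^2$. Since $\sum_\ell a_\ell\le r$, there is a set $S$ of $m$ levels with $a_\ell\le\epsilon$. Each $\psi_\ell$ is an eigenvector of $\tilde A$, and $\min_\lambda\|(A-\lambda I)\psi_\ell\|^2=a_\ell(1-a_\ell)$. Therefore
$$\|A-\tilde A\|^2_{\rm Frob}\ge(1-\epsilon)\sum_{\ell\in S}a_\ell\ge\frac{1-\epsilon}{\|X\|^2}\sum_{\ell\in S}\|X^\top\psi_\ell\|^2.$$

Round every rotation to an $\eta$-net of its set $\mathcal O_\ell$. The product of the rotations changes by at most $n\eta$ in operator norm. So the square root of the last sum changes by at most $n\eta\sqrt r\,\|X\|$.

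There are at most $[2n^k(8/\eta)^p]^n$ choices of rounded transform and set $S$. For each of them, the sum has the $\chi^2_{mr}$ distribution. Since $\|A\|^2_{\rm Frob}=r$, we conclude that
$$\sqrt{\mathcal E}\ \ge\ \sqrt{1-\epsilon}\,\Big(\frac{\sqrt{\tau m}}{\|X\|}-n\eta\Big) \tag{7}$$
except with probability at most
$$\big[2n^k(8/\eta)^p\big]^n\,(\tau e^{1-\tau})^{mr/2}. \tag{8}$$

(a) Take $\epsilon=1/2$, $\tau=10^{-6}n^{-8(p+k)/r}$ and $\eta=\sqrt\tau/(10n)$. Then $m\ge n/2$. Except with probability $e^{-n/2}$ we have $\|X\|\le3\sqrt n$, and then (7) gives $\mathcal E\ge\tau/200$. Since $r\ge4(p+k)$, the quantity (8) is at most
$$\big[(160e)^2\,n^{8(p+k)/r}\,\tau\big]^{nr/8}\le5^{-n}.$$

(b) Fix $\epsilon$, and take $\tau=1-\epsilon$ and $\eta=\epsilon/n$. Then $m/n\to1$, and $\|X\|\le(1+o(1))\sqrt n$ with probability tending to one. The logarithm of (8) is at most $O_\epsilon(n(p+k)\log n)-\epsilon^2mr/4$, which tends to $-\infty$. By (7), $\mathcal E\ge1-O(\epsilon)$ with probability tending to one. Since $\epsilon$ is arbitrary and $\mathcal E\le1$, the claim follows. ∎
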